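# How Non-Gaussian Must the Confounder Be? The Sample Complexity of Cross-Moment Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate a causal effect in a linear structural causal model (SCM) with one latent confounder and one proxy. The effect is known to be identified when the confounder is not Gaussian. Suppose that the confounder is at Kolmogorov distance at least $\delta$ from the normal law, and that it explains at least a fraction $\rho$ of the variances of the treatment and the proxy. Put $m=\pi/(4\delta^2)$. We show that the minimax sample size for accuracy $\varepsilon$ is $\varepsilon^{-2}(\Theta(1)/\rho)^{m}$. The ratio of coefficients that the Cross-Moment algorithm computes in its first step is strictly harder to estimate: it needs $\varepsilon^{-2}m^{(1+o(1))m}$ samples. Our estimator bypasses this ratio, and its error is governed by an observable quantity $J$. The dependence on $J$ is nearly optimal for every law of the confounder and treatment noise with finite moments, in the worst case over the other two noises. In an explicit identified model with an integer-valued treatment, $10^{23}$ samples do not determine the sign of the effect.

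## 1 Introduction

Latent confounding is a central obstacle to estimating the effect of a treatment $D$ on an outcome $Y$ from observational data. One remedy is a proxy $Z$ of the confounder $U$, such as the outcome measured before treatment. Difference-in-differences (DiD) uses such a proxy and requires $U$ to act equally on $Z$ and $Y$.

Kivva, Salehkaleybar and Kiyavash [1] removed this requirement in linear SCMs. Their Cross-Moment algorithm runs through the moments of $(D,Z)$ until it finds one that reveals the non-Gaussianity of $U$. It extracts a ratio of coefficients from that moment and then computes the effect. They also showed that the effect is not identified from jointly Gaussian data.

This dichotomy does not say what a given amount of non-Gaussianity is worth. In this paper, we ask how many samples suffice when $U$ is $\delta$-far from Gaussian, and whether anything is lost by computing the ratio first. Our contributions are the following.

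- We propose an estimator built from Fourier cross moments. With $N$ samples its error is $O(1/(J\sqrt N))$, where $J$ is a functional of the law of $(D,Z)$ (Theorem 1). The exponent of $J$ cannot be improved at any law of the confounder and treatment noise with finite moments (Theorem 4).
- We determine the worst-case sample complexity of the effect, including the exponent $\pi/(4\delta^2)$, up to an absolute constant in the base (Theorems 2 and 3).
- We show that the ratio requires $\varepsilon^{-2}\delta^{-(\pi/2+o(1))/\delta^2}$ samples, and that this many suffice (Theorem 5). Hence no implementation of the two-step scheme of [1] is optimal.

Section 2 fixes the notation. Section 3 presents the estimator and the results. Section 4 discusses earlier work, Section 5 gives a numerical example, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries and Notations

We observe $N$ independent copies of $(Z,D,Y)$ from the linear SCM

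$$Z=\alpha_zU+\epsilon_z,\qquad D=\alpha_dU+\epsilon_d,\qquad Y=\beta D+\gamma U+\epsilon_y, \tag{1}$$

where $U,\epsilon_z,\epsilon_d,\epsilon_y$ are independent. The target is $\beta$.

We write $\varphi_X$ for the characteristic function of $X$, $G$ for a standard normal variable, and

$$\operatorname{dist}(X)=\sup_x|\Pr(X\le x)-\Pr(G\le x)|.$$

Fix $0<\rho\le 1/10$ and $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\rho$ and $K$.

**Assumption 1.** The variables $U,Z,D,Y$ have mean zero and variance one. Moreover, $\alpha_z^2,\ \alpha_d^2,\ \mathrm{Var}(\epsilon_d)\ge\rho$ and $\mathbb E[Z^6],\mathbb E[D^6]\le K$.

**Assumption 2.** $\operatorname{dist}(U)\ge\delta$.

Let $N_\beta(\delta,\varepsilon)$ be the least $N$ for which some estimator is within $\varepsilon$ of $\beta$ with probability at least $2/3$ in every model satisfying both assumptions. Define $N_{\rm ratio}(\delta,\varepsilon)$ in the same way for estimating $\alpha_d/\alpha_z$ from samples of $(D,Z)$. Throughout,

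$$m=\frac{\pi}{4\delta^2}.$$

In the theorems, $o(1)$ refers to $\delta\to0$ with $\rho$ and $K$ fixed, and is uniform in $0<\varepsilon\le\rho/6$.

### 2.1 Cross-Moment algorithm

The algorithm of [1] is stated for population moments. Its subroutine *GetRatio* increases $n$ until $\mathbb E[Z^{n-1}D]\ne(n-1)\mathbb E[Z^{n-2}]\mathbb E[DZ]$. This first happens at the least $n$ with $\mathbb E[U^n]\neq\mathbb E[G^n]$. The cross moments of that order give $r=\alpha_d/\alpha_z$, and the output is

$$\beta(r)=\frac{\mathrm{Cov}(D,Y)-r\,\mathrm{Cov}(Z,Y)}{\mathrm{Var}(D)-r\,\mathrm{Cov}(D,Z)}. \tag{2}$$

## 3 Methodology: Fourier Cross-Moment Algorithm

Eliminating $U$ from (1) gives

$$Y=\beta D+\tau Z+R,\qquad \tau=\gamma/\alpha_z,\qquad R=\epsilon_y-\tau\epsilon_z .$$

DiD assumes $\tau=1$. We instead solve for $(\beta,\tau)$ using two linear functionals that vanish on $R$. The first is $\mathrm{Cov}(D,\cdot)$. For the second, take a *test pair* $\xi=(s,g)$, consisting of $s\in[-1,1]$ and a function $g:\mathbb R\to\mathbb C$, and set

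$$\Lambda_\xi(X)=\mathbb E[Xe^{isZ}g(D)]\,\mathbb E[e^{isZ}]-\mathbb E[Xe^{isZ}]\,\mathbb E[e^{isZ}g(D)].$$

If $X$ is a function of $(\epsilon_z,\epsilon_y)$, each expectation factorizes and the two products coincide. Thus $\Lambda_\xi(R)=0$. Define

$$\mathrm{num}_\xi=\mathrm{Cov}(D,Y)\Lambda_\xi(Z)-\mathrm{Cov}(D,Z)\Lambda_\xi(Y),$$

$$\mathrm{den}_\xi=\mathrm{Var}(D)\Lambda_\xi(Z)-\mathrm{Cov}(D,Z)\Lambda_\xi(D).$$

By linearity,

$$\mathrm{num}_\xi-\beta\,\mathrm{den}_\xi=\mathrm{Cov}(D,R)\Lambda_\xi(Z)-\mathrm{Cov}(D,Z)\Lambda_\xi(R). \tag{3}$$

The right side is zero, so any pair with a nonzero denominator gives $\beta$. We call the largest denominator the *identification strength*:

$$J=\sup\{|\mathrm{den}_\xi|:\ |s|\le1,\ \mathbb E|g(D)|^2\le1\}. \tag{4}$$

The algorithm searches a finite set $\Xi_N$ containing two kinds of pairs.

- The *trigonometric pairs* $(s,e^{itx})$ and $(s,xe^{itx})$ with $s,t\in N^{-1}\mathbb Z$, $|s|\le 1$ and $|t|\le\log N$.
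- The pairs with $\sup|g|\le\log N$ among the first $N$ terms of a fixed enumeration. The enumeration lists all pairs in which $s$ is rational and $g$ is a step function with rational breakpoints and values in $\mathbb Q+i\mathbb Q$.

Let $J_N$ be the supremum (4) restricted to $\Xi_N$.

> **Algorithm 1: Fourier Cross-Moment**
>
> 1. Split the sample into two halves.
> 2. On the first half, discard the pairs in $\Xi_N$ for which the sample mean of $|g(D)|^2$ exceeds $2$. Select the remaining pair $\xi$ with the largest $|\widehat{\mathrm{den}}_\xi|$.
> 3. On the second half, return $\hat\beta=\operatorname{Re}(\widehat{\mathrm{num}}_\xi/\widehat{\mathrm{den}}_\xi)$.

**Theorem 1.** *Under Assumption 1, if $N\ge 3$ and $NJ_N^2\ge C(\log N)^5$, then with probability at least $2/3$,*

$$|\hat\beta-\beta|\le \frac{C}{J_N\sqrt N}.$$

*Moreover, $J_N\to J$ as $N\to\infty$.*

**Corollary 1.** *Under Assumption 1, $J>0$ if and only if $D$ is not Gaussian.*

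The next theorem bounds the cost in terms of $\delta$. Algorithm 1 does not need to know $\delta$, $\rho$ or $K$.

**Theorem 2.** *There is an absolute constant $C_*$ such that*

$$N_\beta(\delta,\varepsilon)\le\varepsilon^{-2}\,(C_*/\rho)^{(1+o(1))m},$$

*and Algorithm 1 achieves this bound.*

### 3.1 Impossibility Results

**Theorem 3.** *We have*

$$N_\beta(\delta,\varepsilon)\ge\varepsilon^{-2}\,\big(1/(5\rho)\big)^{(1-o(1))m}.$$

*This holds even if the law of $U$ is known and the other three noises are Gaussian.*

Thus $\log(\varepsilon^2N_\beta)$ is of order $\delta^{-2}$ for each $\rho$. It is asymptotic to $\frac{\pi}{4\delta^2}\log\frac1\rho$ as $\delta\to0$ and then $\rho\to0$.

A particular model can be much easier than the worst case. We next show that $J$ measures its difficulty.

**Assumption 3.** $\gamma^2,\ \mathrm{Var}(\epsilon_z),\ \mathrm{Var}(\epsilon_y)\ge\rho$, and $\mathbb E|U|^j+\mathbb E|\epsilon_d|^j\le K_j<\infty$ for every $j$.

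**Theorem 4.** *There is a fixed noise variable $\zeta$ with finite sixth moment and the following property. Let $\mathcal M$ be any model satisfying Assumptions 1 and 3 in which $\epsilon_z$ and $\epsilon_y$ are rescaled copies of $\zeta$. Then there is a family $\mathcal M_\theta$ of SCMs of the form (1), with $\mathcal M_0=\mathcal M$, such that:*

- *$|d\beta_\theta/d\theta|\ge\sqrt\rho$ at $\theta=0$;*
- *the law of $(Z,D,Y)$ is differentiable in quadratic mean at $\theta=0$, with Fisher information at most $C_\eta J^{2-\eta}$ for every $\eta\in(0,1)$.*

*The constant $C_\eta$ depends only on $\eta$, $\rho$ and $(K_j)$.*

Suppose $J>0$. By Le Cam's two-point argument, for large $N$ every estimator has error at least $c_\eta J^{-1+\eta/2}/\sqrt N$, with probability above $1/3$, either at $\mathcal M$ or at some $\mathcal M_\theta$ with $\theta=O(N^{-1/2})$.

Theorem 1 matches this up to the factor $J^{\eta/2}$. The perturbed models are not exactly standardized, but the proof of Theorem 1 uses only bounds on $\mathbb E[Z^4]$, $\mathbb E[D^4]$ and $\mathbb E[R^2]$. Also, changing the laws of $\epsilon_z$ and $\epsilon_y$ at fixed variances changes $J$ by a factor of at most $4$; see (6). So for given laws of $U$ and $\epsilon_d$, the best local error in the worst case over the other noises is $J^{-1+o(1)}/\sqrt N$, where $o(1)$ now refers to $J\to0$.

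### 3.2 Cost of Estimating the Ratio

The number $m$ has a direct meaning for the algorithm of [1].

**Proposition 1.** *Over models with all moments finite that satisfy Assumptions 1 and 2, the largest order at which GetRatio stops is $(1+o(1))m$.*

The sample complexity of the ratio is roughly the factorial of this order.

**Theorem 5.** *We have*

$$N_{\rm ratio}(\delta,\varepsilon)=\varepsilon^{-2}\,m^{(1+o(1))m}=\varepsilon^{-2}\,\delta^{-(\pi/2+o(1))/\delta^2}.$$

The lower bound holds among models with $\gamma=1/2$. For any $r$, formula (2) satisfies

$$\beta(r)-\beta=\frac{\gamma(\alpha_d-r\alpha_z)}{1-r\alpha_d\alpha_z}.$$

In those models, $|\beta(r)-\beta|\le\varepsilon$ therefore forces $|r-\alpha_d/\alpha_z|\le4\varepsilon/\sqrt\rho$. Any method that estimates $r$ from $(D,Z)$ and inserts it into (2) thus pays the price in Theorem 5 for small $\varepsilon$, even with exact covariances. Its exponent exceeds that of Algorithm 1 by a factor of order $\log(1/\delta)$.

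## 4 Related work

The ratio $\alpha_d/\alpha_z$ is the slope of an errors-in-variables model. Its identification from non-Gaussianity goes back to Geary [2] and Reiersøl [3]. Bickel and Ritov [4] constructed efficient estimators under normal errors, and Lewbel [5] built instruments from functions of the observed variables. Ben-Moshe [6] characterized identification with several regressors and gave a root-$N$ estimator based on characteristic functions. Our estimating equation belongs to this tradition, and we do not claim the qualitative identification in Corollary 1 as new. Those results concern a fixed distribution and do not bound the sample size in terms of its distance from Gaussianity.

Tramontano et al. [7] extended [1] to several confounders and to a proxy that affects the treatment, for generic cumulants. Nath and Yuan [8] study estimation from fourth cumulants when two latent slopes nearly coincide. Both use cumulants of bounded order, all of which can vanish above order two under Assumption 2 when $\delta$ is small. Balanov, Bendory and Edidin [9] study the sample complexity of latent-variable models as the signal strength tends to zero.

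The closest work in aim is that of Sokol, Maathuis and Falkeborg [10]. They consider square independent component analysis with Gaussian sources contaminated by a fixed law, and find a threshold at contamination level $N^{-1/2}$. They ask about finite-sample bounds and about other departures from normality. We treat all departures, in the confounded model (1).

Sapogov [11] proved that Cramér's decomposition theorem is stable at the rate $1/\sqrt{\log(1/\varepsilon)}$, and Maloshevskii [12] showed that this rate is optimal. This suggests the order $\exp(\Theta(\delta^{-2}))$ for *detecting* that $U$ is not Gaussian. It gives neither an estimator of $\beta$ nor our constants. Section 5 shows that detection can be trivial while estimation is infeasible.

We borrow several tools. Gauss–Hermite quadrature as a nearly Gaussian law, with the accompanying $\chi^2$ calculation, appears in [13, 14]. The sharp smoothing inequality is from [15]. Proposition 1 is close to the classical Chebyshev–Markov–Stieltjes inequalities [16], whereas Theorems 2 and 5 need the robust version in Lemma 3. The Poisson summation in Section 5 is standard for discrete Gaussians [17]. Our lower bounds perturb the family of equivalent Gaussian models constructed in [1].

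## 5 Numerical Example

The following example is computed exactly. Let $\epsilon_z$ and $\epsilon_y$ be centered Gaussians. Let $U$ and $\epsilon_d$ be integer-valued, with masses at $j$ proportional to $e^{-j^2/(2v_u)}$ and $e^{-j^2/(2v_d)}$. Take $\alpha_d=1$.

| | $v_u$ | $v_d$ | $\alpha_z$ | $\mathrm{Var}(\epsilon_z)$ | $\gamma$ | $\mathrm{Var}(\epsilon_y)$ | $\beta$ |
|---|---|---|---|---|---|---|---|
| Model I | 8 | 8 | 1 | 8 | 1 | 8 | $-0.1$ |
| Model II | 6 | 10 | 4/3 | 16/3 | 0.8 | 9.6 | $+0.1$ |

Both models satisfy the identification conditions of [1]. In both, $U$ has an atom of mass above $0.14$, so its Kolmogorov distance from every normal law exceeds $0.07$. For the standardized uniform law, used in the experiments of [1], $\operatorname{dist}$ is about $0.057$. The non-Gaussianity is also obvious in the data, since $D$ is an integer.

Replace $U$ and $\epsilon_d$ by continuous Gaussians with variances $v_u$ and $v_d$. The two models then give the same density $f_0$ for $(Z,D,Y)$. The conditional variance of $U$ given $(Z,D,Y)$ is $v=2$ in Model I and $v=3/2$ in Model II.

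Put

$$\Theta(v,\mu)=\sum_{j\in\mathbb Z}\frac{e^{-(j-\mu)^2/(2v)}}{\sqrt{2\pi v}}=1+2\sum_{l\ge1}e^{-2\pi^2vl^2}\cos(2\pi l\mu).$$

Summing over $U$ shows that each discrete model has density

$$f_0\cdot\frac{\Theta(v,\mu)}{\Theta(v_u,0)\,\Theta(v_d,0)}$$

on $\mathbb R\times\mathbb Z\times\mathbb R$, where $\mu$ is the Gaussian conditional mean of $U$. Since $2e^{-3\pi^2}<2.8\cdot10^{-13}$, the likelihood ratio of the two models is everywhere within $3\cdot10^{-13}$ of one. Their Kullback–Leibler divergence is therefore at most $9\cdot10^{-26}$.

By Pinsker's inequality, with $10^{23}$ samples every rule for the sign of $\beta$ errs with probability above $0.46$ in one of the two models.

## 6 Conclusion

We quantified the identification of a causal effect from one proxy. A confounder at distance $\delta$ from Gaussian can imitate the normal law up to moment order $\pi/(4\delta^2)$. The effect costs an exponential in this order, and the ratio used by the Cross-Moment algorithm costs a factorial. Rejecting normality does not certify that the effect can be estimated. The relevant quantity is $J$.

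We have not determined the constant in the base of the exponential for fixed $\rho$. The lower bounds in Theorems 4 and 5 use noise with polynomial tails, and we do not claim them when the noise is known to be Gaussian.

## A Technical Proofs

Put $A=\alpha_dU$, $B=\epsilon_d$, $p=\mathrm{Var}(A)$, $q=1-p$, $\lambda=\alpha_z/\alpha_d$ and $\kappa=\gamma/\alpha_d$. Let

$$W=A-pD=qA-pB.$$

Then $W$ is uncorrelated with $D$, has variance $pq$, and

$$Z-\lambda pD=\lambda W+\epsilon_z,\qquad Y-(\beta+\kappa p)D=\kappa W+\epsilon_y. \tag{5}$$

Assumption 1 gives $\sqrt\rho\le|\lambda|\le1/\sqrt\rho$ and $\gamma^2q=\kappa^2pq\le1$. Hence $|\kappa|$ and $\mathbb E[R^2]$ are at most $C$.

The orthonormal Hermite polynomials $h_j$ are defined by $e^{tx-t^2/2}=\sum_jh_j(x)t^j/\sqrt{j!}$.

### A.1 Proof of Theorem 1

For a finite class $\mathcal F$ with envelope $H$, symmetrization and the maximal inequality for Rademacher sums give

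$$\mathbb E\max_{f\in\mathcal F}|\hat{\mathbb E}f-\mathbb Ef|\le C\|H\|_2\sqrt{\log(2|\mathcal F|)/N}.$$

Apply this to $|g(D)|^2$ and to all functions whose means occur in $\mathrm{den}_\xi$, for $\xi\in\Xi_N$. An envelope is $C(\log N)^2(1+Z^2+D^2)$. With probability at least $0.9$, all these means are therefore estimated on both halves within $C(\log N)^{5/2}/\sqrt N$. By hypothesis this error is a small multiple of $J_N$, and $J_N\le C$.

On this event, every pair with $\mathbb E|g|^2\le1$ survives step 2, and every surviving pair has $\mathbb E|g|^2\le3$. For a surviving pair, $\mathrm{den}_\xi$ is a fixed polynomial in bounded means. Hence $|\widehat{\mathrm{den}}_\xi-\mathrm{den}_\xi|\le J_N/4$ on both halves. The selected pair then has $|\mathrm{den}_\xi|\ge J_N/2$, and $|\widehat{\mathrm{den}}_\xi|\ge J_N/4$ on the second half.

Identity (3) also holds for the empirical distribution of the second half. On the event above, $\hat\Lambda_\xi(Z)$ and $\widehat{\mathrm{Cov}}(D,Z)$ are bounded. Now condition on the first half. Since $R$ is independent of $D$, we have $\mathbb E|Rg(D)|^2\le C$ and $\mathbb E[R^2D^2]\le C$. By Chebyshev's inequality, $\hat\Lambda_\xi(R)$ and $\widehat{\mathrm{Cov}}(D,R)$ are at most $C/\sqrt N$ in modulus with probability at least $0.9$. Dividing (3) by $\widehat{\mathrm{den}}_\xi$ proves the bound.

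Finally, $\mathrm{den}_\xi$ is continuous in $s$ and in $g\in L^2(P_D)$, and the rational step functions are dense in $L^2(P_D)$. Hence $J_N\to J$. ∎

### A.2 Three lemmas

Let $J(T)\le J$ be the supremum of $|\mathrm{den}_\xi|$ over the pairs $(s,e^{itx})$ and $(s,xe^{itx})$ with real $|s|\le1$ and $|t|\le T$.

**Lemma 1.** *For $T\ge1$ and $|x|\le T$,*

$$|\varphi_A(x)-e^{-px^2/2}|+|\varphi_B(x)-e^{-qx^2/2}|\le Ce^{2T^2}J(T+1),$$

*where $C$ depends only on $\rho$.*

*Proof.* By (5) and $\Lambda_\xi(\epsilon_z)=0$, we have $\mathrm{den}_\xi=\lambda\Lambda_\xi(W)$. For $\xi=(\sigma,g)$ and $s=\lambda\sigma$, this reads

$$\mathrm{den}_\xi=\lambda\,\varphi_{\epsilon_z}(\sigma)^2\varphi_A(s)\,\mathbb E\big[(W-\bar w(s))e^{isA}g(D)\big],\qquad \bar w(s)=\frac{\mathbb E[We^{isA}]}{\varphi_A(s)}. \tag{6}$$

A centered variable of variance at most one has $|\varphi|\ge1/2$ on $[-1,1]$. Thus $|\varphi_{\epsilon_z}(\sigma)|\ge1/2$, $|\varphi_A(s)|=|\varphi_U(\alpha_z\sigma)|\ge1/2$, and $|\bar w(s)|\le1$. Since $A=W+pD$, for $|s|\le\sqrt\rho$ we obtain

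$$\big|\mathbb E[(W-\bar w(s))e^{isW}\tilde g(D)]\big|\le C|\mathrm{den}_{(s/\lambda,\,g)}|,\qquad g(x)=e^{-ispx}\tilde g(x). \tag{7}$$

Let $\Psi(t,s)=\mathbb Ee^{itD+isW}=\varphi_A(t+qs)\varphi_B(t-ps)$. Take $\tilde g=e^{itx}$ and $\tilde g=xe^{itx}$ with $|t|\le T$. Then both $\partial_s\Psi-i\bar w\Psi$ and $\partial_t\partial_s\Psi-i\bar w\,\partial_t\Psi$ have modulus at most $CJ(T+1)$. Eliminating $\bar w$ gives

$$|\Psi\,\partial_t\partial_s\Psi-\partial_t\Psi\,\partial_s\Psi|\le CJ(T+1).$$

Put $e_A(x)=\log\varphi_A(x)+px^2/2$ and $e_B(y)=\log\varphi_B(y)+qy^2/2$. With $s=x-y$ and $t=px+qy$, the left side above equals

$$|\varphi_A(x)\varphi_B(y)|^2\,|qe_A''(x)-pe_B''(y)|.$$

Let $T_0\le T$ be maximal such that $e_A$ and $e_B$ are defined and bounded by one on $[-T_0,T_0]$. On this interval $|\varphi_A(x)\varphi_B(y)|^2\ge e^{-4-T^2}$, so

$$|e_A''(x)/p-e_B''(y)/q|\le Ce^{T^2}J(T+1)\qquad\text{whenever }|x-y|\le\sqrt\rho .$$

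Both functions vanish at zero together with their first two derivatives. Chain this inequality from zero in at most $CT$ steps and integrate twice. This gives

$$|e_A|,|e_B|\le CT^3e^{T^2}J(T+1)\le Ce^{2T^2}J(T+1)\quad\text{on }[-T_0,T_0].$$

If the last bound is below one, then $T_0=T$ by continuity, and the lemma follows. Otherwise the lemma is trivial. ∎

**Lemma 2.** *If $|\mathbb E[h_i(X)h_j(X)]-\mathbf 1_{i=j}|\le e^{-k}$ for all $0\le i,j\le k$, then*

$$\operatorname{dist}(X)\le(1+o(1))\sqrt{\pi/(8k)}$$

*as $k\to\infty$, uniformly in $X$.*

*Proof.* Fix $\eta\in(0,1)$. In this proof, constants depend only on $\eta$. Put

$$b_j(s)=e^{-s^2/2}(is)^j/\sqrt{j!},\qquad P_s=\sum_{j<k}b_j(s)h_j .$$

The recurrences $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and $b_j'=i(\sqrt j\,b_{j-1}+\sqrt{j+1}\,b_{j+1})$ give

$$\partial_sP_s-ixP_s=i\sqrt k\,(b_kh_{k-1}-b_{k-1}h_k).$$

The numbers $|b_j(s)|^2$ are Poisson probabilities with mean $s^2$. Hence $|b_{k-1}|+|b_k|\le Ce^{-ck}$ when $s^2\le(1-\eta)k$. Integrate $\partial_s(e^{-isX}P_s(X))$ from zero, using $P_0=1$ and $\|h_j(X)\|_2\le\sqrt2$. In this range of $s$ we get

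$$\|e^{isX}-P_s(X)\|_2\le Ce^{-ck}.$$

Therefore $\varphi_X(2s)=\mathbb E[P_s(X)^2]+O(e^{-ck})$, and the same holds for $G$. Moreover,

$$|\mathbb E[P_s(X)^2]-\mathbb E[P_s(G)^2]|\le e^{-k}\Big(\sum_{j<k}|b_j|\Big)^2\le ke^{-k}.$$

It follows that $|\varphi_X(t)-e^{-t^2/2}|\le\min(Ce^{-ck},3|t|)$ for $|t|\le\Omega:=2\sqrt{(1-\eta)k}$. The second bound uses $\mathbb E[X^2]\le2$.

Beurling's majorant and minorant of a half-line, of exponential type $\Omega$, have $L^1$ error $\pi/\Omega$. They give the smoothing inequality [15]

$$\operatorname{dist}(X)\le\frac{\pi}{\Omega\sqrt{2\pi}}+C\int_{-\Omega}^{\Omega}\frac{|\varphi_X(t)-e^{-t^2/2}|}{|t|}\,dt .$$

The first term equals $\sqrt{\pi/(8(1-\eta)k)}$, and the integral is exponentially small in $k$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $0<r\le1$ and*

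$$|\varphi_U(t)-e^{-t^2/2}|\le(r/C_0)^{k+1}\qquad\text{for }|t|\le\sqrt{rk},$$

*then $\operatorname{dist}(U)\le(1+o(1))\sqrt{\pi/(8k)}$ as $k\to\infty$, uniformly in $r$ and $U$.*

*Proof.* Set $C_1=1440e^8$, $C_0=C_1^4$ and $r_0=r/C_1^2$. Let $l$ be the least integer with $(C_1r_0)^l\le r_0^k$. Since $C_1r_0\le\sqrt{r_0}$, we have $k<l\le2k$. Minimality gives

$$r_0^l\ge r_0^{k+1}C_1^{-2k}\ge(r/C_0)^{k+1}.$$

Put $d=2l$, $a=\sqrt{r_0d}\le\sqrt{rk}$ and $L=d/a$. Then $|\varphi_U-\varphi_G|\le r_0^l$ on $[-a,a]$.

*Truncation.* For $u\in[0,1]$, the function $\sin^d(ux/L)$ is a trigonometric polynomial with frequencies in $[-a,a]$. The moduli of its coefficients sum to one. Since $\mathbb E[G^d]\le d^l$,

$$\mathbb E\sin^d(uU/L)\le r_0^l+\mathbb E[G^d]/L^d\le2r_0^l.$$

By Jensen's inequality,

$$\int_0^1\sin^d(uy)\,du\ge\Big(\frac12-\frac{\sin2y}{4y}\Big)^l\ge\big(\min(y^2,1)/4\big)^l.$$

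Let $X$ be $U$ clipped to $[-L,L]$. Integrating over $u$ gives

$$\Pr(X\ne U)\le2(4r_0)^l,\qquad \mathbb E[X^d]\le2(4d)^l.$$

*Moments.* Let $\Delta_j=\mathbb E[X^j]-\mathbb E[G^j]$. On $[-a,a]$ we have $|\varphi_X-\varphi_G|\le5(4r_0)^l$. The Taylor remainder of order $d$ of this difference is at most

$$a^d(\mathbb E[X^d]+\mathbb E[G^d])/d!\le3(4e^2r_0)^l.$$

So the polynomial $\sum_{j<d}(it)^j\Delta_j/j!$ is bounded by $(240r_0)^l$ on $[-a,a]$. By the Bernstein–Walsh inequality, passing to the complex disc $|t|\le a$ costs a factor of at most $(1+\sqrt2)^d\le6^l$. Cauchy's estimate now yields

$$|\Delta_j|/j!\le(1440r_0)^l\,r_0^{-k}\,d^{-j/2}\qquad(j\le2k).$$

*Hermite products.* Cauchy's estimate for the generating function on $|t|=\sqrt d$ gives $|h_i(z)|\le e^{3l}$ for $|z|\le\sqrt d$ and $i\le k$. Hence a product $Q$ of two such polynomials satisfies

$$|Q^{(j)}(0)|\le j!\,d^{-j/2}e^{6l}\le d^{j/2}e^{6l}\qquad(j\le 2k).$$

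Consequently,

$$|\mathbb EQ(X)-\mathbb EQ(G)|\le(2k+1)e^{6l}(1440r_0)^lr_0^{-k}\le e^{-l}(C_1r_0)^lr_0^{-k}\le e^{-k}.$$

Apply Lemma 2 to $X$, and use $\operatorname{dist}(U)\le\operatorname{dist}(X)+2(4r_0)^l$. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

*Corollary 1.* If $J=0$, Lemma 1 shows that $A$ and $B$ are Gaussian, and so is $D$. Conversely, if $D$ is Gaussian, then so are $A$ and $B$ by Cramér's theorem. Then $W$ is independent of $D$. Since $Z=\lambda pD+\lambda W+\epsilon_z$, the expectations in $\Lambda_\xi(W)$ factorize and $\mathrm{den}_\xi=\lambda\Lambda_\xi(W)=0$. ∎

*Theorem 2.* Fix $\eta>0$ and put $k=\lceil(1+\eta)m/2\rceil$. Then $\sqrt{\pi/(8k)}\le\delta/\sqrt{1+\eta}$. For small $\delta$, Assumption 2 and Lemma 3 therefore give

$$\sup_{|t|\le\sqrt{rk}}|\varphi_U(t)-e^{-t^2/2}|>(r/C_0)^{k+1}\qquad\text{for every }r\in(0,1]. \tag{8}$$

Take $r=\rho$. Since $\varphi_A(x)=\varphi_U(\alpha_dx)$ and $|\alpha_d|\ge\sqrt\rho$, Lemma 1 with $T=\sqrt k$ yields

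$$J(\sqrt k+1)\ge c(\rho/C_*)^k,\qquad C_*=e^2C_0 .$$

Let $N\ge\varepsilon^{-2}(C_*/\rho)^{(1+2\eta)m}$. Then $\log N\ge\sqrt k+2$. For trigonometric pairs, $\mathrm{den}_\xi$ is $C$-Lipschitz in $(s,t)$, because third moments are bounded. Hence

$$J_N\ge J(\sqrt k+1)-C/N\ge c(\rho/C_*)^k .$$

For small $\delta$, the hypothesis of Theorem 1 holds and its error bound is at most $\varepsilon$. Let $\eta\to0$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

*A hard confounder.* For odd $k$, let $Q_k$ be the $k$-point Gauss–Hermite quadrature law for $G$. We use three classical facts:

- Its moments agree with those of $G$ below order $2k$, but not at order $2k$.
- All its even moments are at most those of $G$.
- Its atom at zero has mass $(k-1)!!/k!!=(1+o(1))\sqrt{\pi/(2k)}$.

Let $U_k$ have law $(1-1/k)Q_k+(1/k)\mathcal N(0,1)$. Its distance from $G$ is at least half its atom at zero. We can therefore choose $k$ with $2k=(1-o(1))m$ and $\operatorname{dist}(U_k)\ge\delta$.

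Put $u_j=\mathbb Eh_j(U_k)$. Cramér's bound $|h_j(x)|\le1.09e^{x^2/4}$ and the inequality $\mathbb Ee^{U_k^2/4}\le\mathbb Ee^{G^2/4}=\sqrt2$ give

$$u_0=1,\qquad u_j=0\quad(0<j<2k),\qquad|u_j|\le2 . \tag{9}$$

*Proposition 1.* For $U_k$, the loop stops at order $2k=(1-o(1))m$. Conversely, if the loop continues beyond order $2k'$, then $U$ satisfies the hypothesis of Lemma 2 with $k'$ in place of $k$. Hence $2k'\le(1+o(1))m$. ∎

*Two-point bound.* Suppose two admissible models have targets at least $3\varepsilon$ apart. An $\varepsilon$-accurate estimator forces the laws of $N$ samples to be at total variation distance at least $1/3$. Pinsker's inequality then gives $N\ge c/\chi^2$, where $\chi^2$ is the divergence between the laws of one observation.

*Theorem 3.* For $p\in[\rho,2\rho]$, take $U=U_k$ and

$$\alpha_d=\sqrt p,\qquad\alpha_z=\rho\sqrt{2/p},\qquad\beta=-\frac p{2q},\qquad\gamma=\frac{\sqrt p}{2q}. \tag{10}$$

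Then $Y=W/(2q)+\epsilon_y$. Choose the other noises Gaussian, with variances that standardize $Z,D,Y$. Both assumptions hold. The covariance matrix $\Sigma$ of $(Z,D,Y)$ does not depend on $p$, because

$$\mathrm{Cov}(Z,D)=\sqrt2\rho,\qquad\mathrm{Cov}(Z,Y)=\rho/\sqrt2,\qquad\mathrm{Cov}(D,Y)=0 .$$

Its least eigenvalue is $1-\rho\sqrt{5/2}\ge0.84$.

After whitening, the observed vector is $vU$ plus an independent $\mathcal N(0,I-vv^\top)$ vector. Here $v=\Sigma^{-1/2}(\alpha_z,\alpha_d,\alpha_d/2)^\top$, and $|v|^2\le3.5\rho/0.84\le5\rho$. By Mehler's formula, its density relative to $\mathcal N(0,I)$ is

$$L_v(x)=\sum_ju_j|v|^jh_j(\langle v,x\rangle/|v|).$$

In $L^2(\mathcal N(0,I))$ we have $\langle L_v,L_{v'}\rangle=\sum_ju_j^2\langle v,v'\rangle^j$. The Gaussian component of $U_k$ ensures $L_v\ge1/k$.

Compare $p=\rho$ with $p'=\rho+6\varepsilon$. The effects differ by at least $3\varepsilon$, and $|v-v'|\le C\varepsilon$. By (9),

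$$\chi^2\le4k\sum_{j\ge2k}\|v^{\otimes j}-v'^{\otimes j}\|^2\le4k|v-v'|^2\sum_{j\ge2k}j^2(5\rho)^{j-1}\le C\varepsilon^2k^3(5\rho)^{2k}.$$

The two-point bound completes the proof. ∎

### A.5 Proof of Theorem 4

Let $S$ have density proportional to $(\sin x/x)^8$, rescaled to variance one. It has a finite sixth moment and a compactly supported characteristic function.

Consider a nondegenerate bivariate Gaussian vector, and add independent rescaled copies of $S$ to its two coordinates. The resulting density $f$ satisfies

$$f(x)\asymp(1+|x_1|)^{-8}(1+|x_2|)^{-8},\qquad|\partial^\alpha f|\le C^{|\alpha|}f . \tag{11}$$

The first estimate follows directly from the convolution. For the second, take a Schwartz function $\vartheta$ whose Fourier transform is one on the spectrum of $f$. Every derivative $g$ of $f$ satisfies $\partial_ig=g*\partial_i\vartheta$. The first estimate gives $f*|\partial_i\vartheta|\le Cf$, and induction proves the claim.

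We take $\zeta=(G+S)/\sqrt2$, with $G$ and $S$ independent. In the rest of this proof, constants depend only on $\eta$, $\rho$ and $(K_j)$.

**Step 1: given $D$, the residual $W$ is nearly Gaussian at low frequencies.** Put $G_0=\sqrt{pq}\,G$, $\chi_s=\mathbb E[e^{isW}\mid D]$, and

$$\nu(T)=\sup_{|s|\le T}\|\chi_s-\varphi_{G_0}(s)\|_2 .$$

Let $a=\sqrt\rho$. Taking the supremum over $\|\tilde g\|_2\le1$ in (7) gives

$$\|\partial_s\chi_s-i\bar w(s)\chi_s\|_2\le CJ\qquad(|s|\le a).$$

The same bound holds for $\chi_s-\mathbb E\chi_s$, which vanishes at $s=0$. Grönwall's inequality gives $\|\chi_s-\mathbb E\chi_s\|_2\le CJ$. By Lemma 1, $\mathbb E\chi_s=\varphi_A(qs)\varphi_B(-ps)$ is within $CJ$ of $\varphi_{G_0}(s)$. Hence $\nu(a)\le CJ$.

**Step 2: extrapolation.** Fix $T\ge a$, $|t|\le T$ and an even integer $d\ge 2$. Put $n=\lceil dT/a\rceil$ and $z=e^{itx/n}-1$. Since $|1+z|=1$, induction on the exponent $n$ gives

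$$\Big|(1+z)^n-\sum_{j<d}\binom njz^j\Big|\le\binom nd|z|^d .$$

The functions $z^j$ for $j<d$, and $|z|^d$, are trigonometric polynomials in $x$ with frequencies in $[-a,a]$. The moduli of their coefficients sum to at most $2^d$. Compare their conditional means at $x=W$ with their means at $x=G_0$. Since $(1+z)^n=e^{itx}$, this gives

$$\nu(T)\le2^d\nu(a)\sum_{j\le d}\binom nj+2\binom nd\Big(\frac Tn\Big)^d\mathbb E[G^d]\le\Big(\frac{4eT}a\Big)^d\nu(a)+2\Big(\frac{eT^2}d\Big)^{d/2}.$$

For small $J>0$, choose $d$ within two of $\eta\log(1/J)/\log(4eT/a)$. The last term is then smaller than any fixed power of $J$. For $J=0$, let $d\to\infty$. For $J$ bounded away from zero, use $\nu\le2$. In every case,

$$\nu(T)\le C_TJ^{1-\eta}. \tag{12}$$

**Step 3: the family.** Put $p_\theta=p+\theta$, $q_\theta=q-\theta$, and

$$\lambda_\theta=\frac{\lambda p}{p_\theta},\qquad\kappa_\theta=\frac{\kappa q}{q_\theta},\qquad\beta_\theta=\beta+\kappa p-\kappa_\theta p_\theta,\qquad\ell_\theta=(\lambda_\theta,\kappa_\theta)^\top.$$

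At zero, $|d\beta_\theta/d\theta|=|\kappa|/q\ge\sqrt\rho$. The model $\mathcal M_\theta$ has the equations

$$D=A+B,\qquad Z=\lambda_\theta A+\epsilon_z,\qquad Y=\beta_\theta D+\kappa_\theta A+\epsilon_y .$$

Its noise laws are obtained by two changes.

First, reweight the laws of $A$ and $B$ by factors proportional to

$$1+\tanh\frac{\theta(A^2-p)}{2p^2}\qquad\text{and}\qquad1-\tanh\frac{\theta(B^2-q)}{2q^2}.$$

Since $A=pD+W$ and $B=qD-W$, the score of this reweighting at zero is

$$H(D,W)=\frac{DW}{pq}+\frac{(q-p)(W^2-pq)}{2p^2q^2}.$$

This is also the score of the family $\mathcal N(\theta D,p_\theta q_\theta)$, evaluated at $W$.

Second, adjust the variances of the Gaussian parts of $\epsilon_z$ and $\epsilon_y$ so that

$$p_\theta q_\theta\ell_\theta\ell_\theta^\top+\mathrm{Cov}\big((\epsilon_z,\epsilon_y)^\top\big)$$

stays constant. This is possible for small $\theta$, because the off-diagonal entry $p_\theta q_\theta\lambda_\theta\kappa_\theta$ is constant. Let $f_\theta$ be the density of $(\epsilon_z,\epsilon_y)$, and write $f=f_0$ and $\ell=\ell_0$. By the heat equation, $\partial_\theta f_\theta$ is a linear combination of second derivatives of $f_\theta$ with bounded coefficients.

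Observing $(Z,D,Y)$ is equivalent to observing $D$ and

$$X=\big(Z-\lambda pD,\ Y-(\beta+\kappa p)D\big)^\top=\ell_\theta(W-\theta D)+(\epsilon_z,\epsilon_y)^\top .$$

The density of $(D,W,X)$, relative to the original law of $(D,W)$ times Lebesgue measure, is positive and smooth in $\theta$. Its derivative at zero is $F_{D,x}(W)$, where

$$F_{D,x}(w)=H(D,w)f(x-\ell w)+\frac{d}{d\theta}f_\theta\big(x-\ell_\theta(w-\theta D)\big)\Big|_{\theta=0}.$$

By (11), its score is bounded by a polynomial in $|D|$ and $|W|$, uniformly for small $\theta$. The family is therefore differentiable in quadratic mean. This property passes to any statistic, and the new score is the conditional expectation of the old one [18]. The observed Fisher information is thus

$$I=\mathbb E\int\frac{\mathbb E[F_{D,x}(W)\mid D]^2}{\mathbb E[f(x-\ell W)\mid D]}\,dx .$$

**Step 4: bounding the information.** If $W$ given $D$ had law $\mathcal N(\theta D,p_\theta q_\theta)$, the conditional law of $X$ would not depend on $\theta$. Differentiating this statement gives

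$$\mathbb E[F_{D,x}(G_0)\mid D]=0,$$

where $G_0$ is independent of $D$.

By (11),

$$|F_{D,x}(w)|\le C(1+|D|)(1+|w|)^{18}f(x),\qquad f(x-\ell w)\ge c(1+|w|)^{-16}f(x).$$

The spectrum of $w\mapsto F_{D,x}(w)$ lies in an interval $[-T,T]$ that depends only on $\rho$. Choose a Schwartz function $\vartheta$ on $\mathbb R$ whose transform is one near $[-T,T]$ and is supported in $[-2T,2T]$. Then $F_{D,x}=F_{D,x}*\vartheta$, so

$$\mathbb E[F_{D,x}(W)\mid D]=\int F_{D,x}(y)\Gamma_y\,dy,\qquad\Gamma_y=\mathbb E[\vartheta(W-y)\mid D]-\mathbb E\vartheta(G_0-y).$$

Fourier inversion gives $\|\Gamma_y\|_2\le C\nu(2T)$. The moment bounds give $\|\Gamma_y\|_4\le C_j(1+|y|)^{-j}$ for every $j$.

Put $\omega=(1+|D|)\,\mathbb E[(1+|W|)^{16}\mid D]^{1/2}$, which has bounded moments of every order. Apply Jensen's inequality to the denominator of $I$, and then Minkowski's inequality:

$$\sqrt I\le C\int(1+|y|)^{18}\|\omega\Gamma_y\|_2\,dy .$$

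By Hölder's inequality,

$$\|\omega\Gamma_y\|_2\le\|\Gamma_y\|_2^{1-\eta}\|\omega^{1/\eta}\Gamma_y\|_2^{\eta}\le C\nu(2T)^{1-\eta}(1+|y|)^{-20}.$$

With (12), this gives $I\le CJ^{2(1-\eta)^2}$. Renaming $\eta$ proves the theorem. ∎

### A.6 Proof of Theorem 5

*Lower bound.* Take $U=U_k$ from Section A.4, with $\alpha_d$ and $\alpha_z$ as in (10). Set $\beta=0$, $\gamma=1/2$ and $\epsilon_y\sim\mathcal N(0,3/4)$. Let $\epsilon_z$ and $\epsilon_d$ each be a copy of $S/\sqrt2$ plus an independent Gaussian. The Gaussian variances are $1/2-\alpha_z^2$ and $1/2-\alpha_d^2$, respectively. Assumption 1 holds when $K_0$ is large enough.

Let $f$ be the density that $(Z,D)$ would have if $U$ were Gaussian. It does not depend on $p$, and it satisfies (11). Put $a=(\alpha_z,\alpha_d)$. Since

$$\varphi_U(t)e^{t^2/2}=\sum_ju_j(it)^j/\sqrt{j!},$$

the actual density of $(Z,D)$ is

$$f_a=f+\sum_{j\ge2k}\frac{u_j}{\sqrt{j!}}(-a\cdot\nabla)^jf .$$

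By (9) and (11), for large $k$,

$$f_a\ge f/2,\qquad|f_a-f_{a'}|\le|a-a'|\,C^kf/\sqrt{(2k)!}.$$

The ratio is $p/(\sqrt2\rho)$. For $p=\rho$ and $p'=\rho+6\varepsilon$, the ratios differ by more than $3\varepsilon$, while $\chi^2\le\varepsilon^2C^k/(2k)!$. The two-point bound gives

$$N_{\rm ratio}\ge\varepsilon^{-2}C^{-k}(2k)!=\varepsilon^{-2}m^{(1-o(1))m}.$$

*Upper bound.* Let $\psi(s,t)=\log\mathbb Ee^{isZ+itD}$ and $\psi_U=\log\varphi_U$. For $|s|\le1$, set

$$\theta_1(s)=\partial_s^2\partial_t\psi(s,0)=\alpha_z^2\alpha_d\,\psi_U'''(\alpha_zs),\qquad\theta_2(s)=\partial_s\partial_t^2\psi(s,0)=\frac{\alpha_d}{\alpha_z}\theta_1(s).$$

Taylor's theorem gives $|\varphi_U(t)-e^{-t^2/2}|\le\sup_{|x|\le\sqrt\rho}|\psi_U'''(x)|$ for $|t|\le\sqrt\rho$. Apply (8) with $k=\lceil(1+\eta)m/2\rceil$ and $r=\rho/k$. It yields

$$\theta_*:=\sup_{|s|\le1}|\theta_1(s)|\ge c\big(\rho/(C_0k)\big)^{k+1}=k^{-(1+o(1))k}.$$

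Each $\theta_i(s)$ is a fixed polynomial in $1/\varphi_Z(s)$ and the means $\mathbb E[Z^jD^le^{isZ}]$ with $j+l\le3$. Here $|\varphi_Z(s)|\ge1/2$. By the sixth-moment bound, these means are $C$-Lipschitz in $s$, and their integrands have an envelope bounded in $L^2$.

On the first half of the sample, maximize $|\hat\theta_1|$ over a grid of mesh $1/N$. On the second half, return $\operatorname{Re}(\hat\theta_2/\hat\theta_1)$ at the selected point.

Suppose $N\theta_*^2\ge C\log N$. The maximal inequality of Section A.1 shows that the selected point has $|\theta_1|\ge\theta_*/2$ with probability at least $0.9$. Chebyshev's inequality on the second half then bounds the error by $C/(\theta_*\sqrt N)$, with overall probability at least $2/3$. Thus $N=\varepsilon^{-2}k^{(2+o(1))k}$ samples suffice. Letting $\eta\to0$ gives $\varepsilon^{-2}m^{(1+o(1))m}$. ∎
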